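\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{{\sc Achievability of Bounds on the Distribution of a Sum:}\\
{\it\Large Kolmogorov's problem for any number of variables,\\
with application to treatment contrasts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fix the marginal distributions of $X_1,\dots,X_n$. The best possible lower bound on
$P(X_1+\dots+X_n\le z)$ need not be attained by any joint distribution. Zhang and Richardson
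(2024) proposed a criterion for attainment when $n=2$. We give a necessary and sufficient
condition for every $n$, every closed event, and arbitrary marginals on Polish spaces: the
feasible solutions of the dual problem must be uniformly discrete at the scale of their duality
gap. For $n=2$ this reduces to a condition on the optimal rectangles inside the event. For the
Makarov bound it becomes an explicit test, which corrects the criterion of Zhang and Richardson.
Three or more summands behave differently. If three of them have positive, locally H\"older
densities on the line or on right half-lines, then the lower bound is not attained at any $z$
where it is positive.

These results decide whether certain identified sets in causal inference contain their
endpoints. We treat the probability that an individual treatment effect lies in an interval,
and contrasts of three or more potential outcomes.
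\end{abstract}

\section{Introduction}

Kolmogorov asked how small and how large the distribution function of $Z=X+Y$ can be when only
the distributions of $X$ and $Y$ are known. The bounds were found by Makarov (1982) and
R\"uschendorf (1982), and Frank et al.\ (1987) gave extremal copulas. Fan and Park (2010) brought
them into the study of treatment effects. For three or more summands no general closed form is
known. Embrechts and Puccetti (2006) obtained bounds from duality, and sharp bounds are available
under shape restrictions such as monotone densities (Wang et al.\ 2013; Puccetti and
R\"uschendorf 2013; Blanchet et al.\ 2020).

A bound that cannot be improved may still fail to be \emph{achievable}, that is, attained by a
joint distribution. The lower bound on the probability of an open event such as $\{Z<z\}$ is
always achievable, by compactness. For a closed event such as $\{Z\le z\}$ the answer depends on
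the marginals. The closest work to ours is Zhang and Richardson (2024), who study this question
for the sum of two real variables. They give sufficient conditions for achievability and, in
their Theorem 21, state a necessary and sufficient one.\footnote{Their theorem numbers refer to
the version dated March 27, 2025.} Their method examines one explicit copula, and so is tied to
two variables and to a half-plane. For general events the \emph{value} of the bound is given by
duality (Strassen 1965; Kellerer 1984; see also C\^ot\'e and Wang 2026), and Jaffe and Raban
(2025) give examples with order relations in which it is not attained. We know of no earlier
characterization of the marginals for which the bound on a general closed event is attained.

We prove the following.
\begin{itemize}
\item[(i)] For any number of variables and any closed event, achievability is equivalent to a
discreteness property of the dual problem (Theorem~\ref{thm:main}). Nothing is assumed about the
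marginals.
\item[(ii)] For two variables it is enough to examine the exactly optimal dual solutions, or just
the optimal rectangles contained in the event (Theorem~\ref{thm:two}). For three variables the
exactly optimal solutions are not enough.
\item[(iii)] The Makarov lower bound is achievable if and only if an explicit contact set has
zero non-atomic mass (Theorem~\ref{thm:makarov}). The condition for non-achievability in Theorem
21 of Zhang and Richardson turns out to be sufficient but not necessary.
\item[(iv)] If three of the summands have regular positive densities, a positive lower bound on
$P(Z\le z)$ is \emph{never} achievable (Theorem~\ref{thm:three}). This requires no shape
restriction and no knowledge of the value of the bound.
\end{itemize}
For example, with standard normal marginals the lower bound on $P(Z\le z)$ is achievable for
every $z\neq0$ when there are two summands, and only for $z<0$ when there are three.

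Section~\ref{sec:bounds} sets up the problem and recalls duality. Section~\ref{sec:sharp} proves
(i)--(iv). Section~\ref{sec:diff} treats the probability that a difference lies in an interval,
and Section~\ref{sec:causal} gives the consequences for treatment effects.
Appendix~\ref{app:table} compares the results with prior work.

\section{Bounds on the sum of $n$ random variables}\label{sec:bounds}

Let $n\ge2$ and let $X_i$ have law $\mu_i$ on a Polish space $\mathcal X_i$. Write $\Pi$ for the
set of joint laws with these marginals, and $\lambda=\mu_1\otimes\dots\otimes\mu_n$. Fix a closed
set $K\subseteq\mathcal X_1\times\dots\times\mathcal X_n$ with complement $U$, and put
\[
m=\inf_{\pi\in\Pi}\pi(K).
\]
In Kolmogorov's problem $\mathcal X_i=\R$, $Z=X_1+\dots+X_n$ and $K=\{x:\sum_i x_i\le z\}$; we
then write $m(z)$ for $m$. The upper bound on $P(Z<z)$ corresponds to $K=\{x:\sum_i x_i\ge z\}$.
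For two summands with right-continuous distribution functions $F,G$, the lower bound is the
Makarov bound
\begin{equation}\label{eq:makarov}
m(z)=\sup_x\max\{F(x)+G(z-x)-1,\,0\};
\end{equation}
see Theorems 6 and 13 of Zhang and Richardson (2024) for this form.

A \emph{box} is a product of Borel sets $B_i\subseteq\mathcal X_i$, called its sides. The open set
$U$ is a countable union of boxes. Since the difference of two boxes is a finite disjoint union of
boxes, the union may be taken disjoint.

\begin{definition}
A \emph{minorant} is a tuple $f=(f_1,\dots,f_n)$ of bounded Borel functions with
$\sum_i f_i(x_i)\le\one_K(x)$ for all $x$. Its \emph{slack} and its \emph{gap} are
\[
s_f(x)=\one_K(x)-\sum_i f_i(x_i)\ge0,\qquad \gamma(f)=m-\sum_i\int f_i\,d\mu_i\ge0 .
\]
It is \emph{optimal} if $\gamma(f)=0$.
\end{definition}

The set of minorants is convex and does not depend on the marginals. For every $\pi\in\Pi$,
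\begin{equation}\label{eq:slack}
\int s_f\,d\pi=\gamma(f)+\pi(K)-m .
\end{equation}

\begin{theorem}[Kellerer 1984, Section 2]\label{thm:kellerer}
For any marginals there is an optimal minorant.\footnote{The theorem is usually stated with
integrable $f_i$. To make them bounded, choose constants $c_i\ge\sup f_i$ with $\sum_i c_i=1$, and
replace $f_i$ by $\max(f_i,c_i-1)$.}
\end{theorem}

\section{Sharpness of the bounds}\label{sec:sharp}

\begin{definition}[Achievability]
The bound $m$ is \emph{achievable} if $\pi(K)=m$ for some $\pi\in\Pi$.
\end{definition}

\subsection{Prior results on achievability}

The set $\Pi$ is weakly compact, so the lower bound on $P(Z<z)$ is attained for every $n$. For
$n=2$ and $t=m(z)$, Frank et al.\ (1987) use the copula $C_t$, which gives the joint law of
\begin{equation}\label{eq:Ct}
X=F^{-1}(V),\qquad
Y=\begin{cases}G^{-1}(V),&V\le t,\\ G^{-1}(1+t-V),&V>t,\end{cases}
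\end{equation}
where $V$ is uniform on $(0,1)$ and $F^{-1},G^{-1}$ are the quantile functions. Zhang and
Richardson (2024) state that $C_t$ achieves $m(z)$ if one variable is discrete (their Theorem 15)
or if $m(z-)<m(z)$ (Theorem 19), and that in the remaining cases it achieves $m(z)$ whenever some
copula does (Theorem 17). Their Theorem 21 asserts that $m(z)$ fails to be achievable exactly when
\begin{itemize}
\item[(ZR)] $F(x)+G(z-x)-1=t$ throughout a neighborhood of some point, and the image of that
neighborhood under $x\mapsto(F(x),G(z-x))$ contains a nondegenerate segment of the line $u+v-1=t$.
\end{itemize}
Two examples show what remains to be done. We return to them in Section~\ref{sec:examples}.

\begin{exmp}\label{ex:cantor}
Let $\Lambda\subset[0,1]$ be a closed nowhere dense set of positive Lebesgue measure that contains
$0$ and $1$, and let $d(x)$ be the distance from $x$ to $\Lambda$. On $[0,1]$ set $F(x)=x$ and
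$G(y)=y-d(1-y)/2$. Both distributions have densities between $1/2$ and $3/2$ on $[0,1]$. Take
$z=1$. Then $F(x)+G(1-x)-1$ equals $-d(x)/2$ on $[0,1]$ and $0$ elsewhere, so $m(1)=0$. The set
where it vanishes is mapped by $F$ onto $\Lambda$, which contains no interval. Hence (ZR) fails.
We will see that the bound is nevertheless not achievable.
\end{exmp}

\begin{exmp}\label{ex:normal}
Let $X_1,X_2,X_3$ be standard normal. The Gaussian vector $(W_1,W_2,W_3)$ with these marginals and
all correlations $-1/2$ has sum zero. Thus $m(z)=0$ is achievable for $z<0$. The results above do
not apply to $z\ge0$.
\end{exmp}

\subsection{When is the bound on a closed event achievable?}

\begin{definition}[Uniform discreteness]
Coordinate $i$ is \emph{uniformly discrete} if for every $\eps>0$ there is an integer $N$ with the
following property: for every minorant $f$, there are $N$ closed intervals of length $\gamma(f)$
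whose union contains $f_i(X_i)$ with probability at least $1-\eps$.
\end{definition}

The intervals may depend on $f$, but $N$ may not. For an optimal $f$ the intervals are points, so
the condition forces $f_i(X_i)$ to be a discrete random variable.

\begin{theorem}[Characterization of achievability]\label{thm:main}
For any $n\ge2$, any marginals and any closed $K$, the following are equivalent.
\begin{itemize}
\item[(a)] The bound $m$ is achievable.
\item[(b)] It is achieved by some $\pi\in\Pi$ with $\pi\ll\lambda$.
\item[(c)] Every coordinate is uniformly discrete.
\item[(d)] At least $n-1$ coordinates are uniformly discrete.
\end{itemize}
\end{theorem}

The main implication is (d)$\Rightarrow$(a). A weak limit of nearly optimal joint laws may move
mass from $U$ onto its boundary, so we avoid such limits. Instead we remove a fixed fraction of the
mass at no loss, in a way that preserves (d), and repeat. Two lemmas prepare this step. The first
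adapts an argument used for independent sets in graph limits (Dole\v zal and Hladk\'y 2019,
Lemma 3).

\begin{lemma}\label{lem:box}
\begin{itemize}
\item[(i)] Let $B^k=\prod_i B_i^k$ be boxes with $\lambda(B^k\cap U)\to0$. Along a subsequence,
each $\one_{B_i^k}$ converges weakly in $L^2(\mu_i)$ to some $\phi_i$, and there is a box
$Q=\prod_i Q_i\subseteq K$ with $0\le\phi_i\le\one_{Q_i}$ almost everywhere.
\item[(ii)] For every $\delta>0$ there is $\eta(\delta)>0$ such that, for all boxes $B$ and all
$\pi\in\Pi$, $\pi(B\cap U)\ge\delta$ implies $\lambda(B\cap U)\ge\eta(\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Weak compactness gives the subsequence and Borel limits $\phi_i$ with values in $[0,1]$.
Testing against product functions, whose span is dense, shows that
$\one_{B^k}\to\prod_i\phi_i(x_i)$ weakly in $L^2(\lambda)$. Hence
$\int_U\prod_i\phi_i\,d\lambda=0$, and $Q'=\prod_i\{\phi_i>0\}$ satisfies $\lambda(Q'\cap U)=0$.
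The set $Q'\cap U$ is therefore a countable union of $\lambda$-null boxes, each of which has a null
side. Deleting these null sets from the corresponding sides of $Q'$ gives $Q$.

(ii) Otherwise there are boxes $B^k$ and $\pi^k\in\Pi$ with $\pi^k(B^k\cap U)\ge\delta$ and
$\lambda(B^k\cap U)\to0$. With the subsequence and the box $Q$ from (i),
\[
\pi^k(B^k\cap U)\le\sum_i\mu_i(B_i^k\setminus Q_i)\longrightarrow
\sum_i\int_{Q_i^c}\phi_i\,d\mu_i=0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:rho}
Assume (d), and let $L=2n+14$. There is a probability measure $\rho$ on the product space such that
\begin{equation}\label{eq:rho}
\int s_f\,d\rho\le L\,\gamma(f)\qquad\text{for every minorant }f .
\end{equation}
\end{lemma}

\begin{proof}
We may suppose that coordinates $1,\dots,n-1$ are uniformly discrete. Choose $N$ that works for
all of them with $\eps=1/(4n)$. Put $\delta=1/(4N^{n-1})$ and $\eta=\min\{\delta^n,\eta(\delta)\}$.
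We first show that
\begin{equation}\label{eq:contact}
\lambda\{s_f\le L\gamma(f)\}\ge\eta\qquad\text{whenever }\gamma(f)>0 .
\end{equation}
Write $\gamma=\gamma(f)$ and choose $\pi\in\Pi$ with $\pi(K)\le m+\gamma$. By \eqref{eq:slack} and
Markov's inequality, $\pi\{s_f>8\gamma\}\le1/4$. So with $\pi$-probability at least $1/2$, we have
$s_f\le8\gamma$ and each $f_i(x_i)$, $i<n$, lies in one of its $N$ intervals. Hence there are
closed intervals $I_1,\dots,I_{n-1}$ of length $\gamma$ and a value $c\in\{0,1\}$ such that
\[
T=\{x:\ s_f(x)\le8\gamma,\ \ \one_K(x)=c,\ \ f_i(x_i)\in I_i\text{ for all }i<n\}
\]
has $\pi(T)\ge\delta$. On $T$, the value $f_n(x_n)=c-s_f(x)-\sum_{i<n}f_i(x_i)$ lies in a closed
interval $I_n$ of length $(n+7)\gamma$. The box $B=\prod_i f_i^{-1}(I_i)$ contains $T$, and
$\sum_i f_i$ varies by at most $(2n+6)\gamma$ on $B$. Comparing with a point of $T$ gives
\[
s_f(y)\le8\gamma+(2n+6)\gamma=L\gamma\qquad\text{for all }y\in B\text{ with }\one_K(y)\le c .
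\]
If $c=1$, this holds on all of $B$, and $\lambda(B)\ge\delta^n$ because each side has measure at
least $\pi(B)\ge\delta$. If $c=0$, it holds on $B\cap U\supseteq T$, and
$\lambda(B\cap U)\ge\eta(\delta)$ by Lemma~\ref{lem:box}(ii). This proves \eqref{eq:contact}.

Let $\mathcal R$ be the set of probability densities $r\le1/\eta$ with respect to $\lambda$. It is
convex and weakly compact in $L^2(\lambda)$. Let $\mathcal F$ be the convex set of minorants with
positive gap, with the supremum norm. The function
$\Psi(r,f)=\int s_f\,r\,d\lambda-L\gamma(f)$ is affine and continuous in each variable. The minimax
theorem (Sion 1958) therefore gives
\[
\min_{r\in\mathcal R}\sup_{f\in\mathcal F}\Psi(r,f)=\sup_{f\in\mathcal F}\min_{r\in\mathcal R}\Psi(r,f).
\]
The right side is at most $0$, since by \eqref{eq:contact} the normalized indicator of
$\{s_f\le L\gamma(f)\}$ belongs to $\mathcal R$. A minimizer $r$ on the left gives
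$d\rho=r\,d\lambda$ satisfying \eqref{eq:rho} on $\mathcal F$. For an optimal $f$, subtract a
positive constant from $f_1$ and let it tend to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(d) are trivial.

\emph{(a) implies (b) and (c).} Let $\pi$ achieve $m$. Put $R_0=K$ and partition $U$ into boxes
$R_1,R_2,\dots$. Let $w_k=\pi(R_k)$, and ignore the indices with $w_k=0$. Let $\nu_{k,i}$ be the
$i$th marginal of $\pi(\cdot\mid R_k)$. As in the usual block approximation of a coupling, set
\[
\nu_k=\nu_{k,1}\otimes\dots\otimes\nu_{k,n},\qquad\tilde\pi=\sum_k w_k\nu_k .
\]
Then $\tilde\pi\in\Pi$ and $\tilde\pi\ll\lambda$. For $k\ge1$ the measure $\nu_k$ is concentrated
on the box $R_k\subseteq U$. Hence $m\le\tilde\pi(K)\le w_0=m$, which proves (b). It also shows
that $\nu_0(K)=1$ if $w_0>0$. Thus $\one_K$ is almost surely constant under each $\nu_k$.

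Fix $i$ and a minorant $f$. Integrating $s_f\ge0$ over the other coordinates under the product
measure $\nu_k$, we obtain a constant $b_k$ such that
\[
b_k-f_i\ge0\quad\nu_{k,i}\text{-a.e.},\qquad\int(b_k-f_i)\,d\nu_{k,i}=\int s_f\,d\nu_k .
\]
By \eqref{eq:slack}, $\sum_k w_k\int(b_k-f_i)\,d\nu_{k,i}=\gamma(f)$. For each positive integer
$\ell$ it follows that
\[
\sum_k w_k\,\nu_{k,i}\bigl\{f_i\notin[b_k-\ell\gamma(f),\,b_k]\bigr\}\le1/\ell ,
\]
the left side being $0$ if $\gamma(f)=0$. Given $\eps$, take $\ell\ge2/\eps$ and $k_0\ge1$ with
$\sum_{k\ge k_0}w_k\le\eps/2$. Since $\mu_i=\sum_k w_k\nu_{k,i}$, the number $N=k_0\ell$ has the
required property, and it does not depend on $f$.

\emph{(d) implies (a).} Take $\rho$ from Lemma~\ref{lem:rho}, with marginals $\rho_i$. For a Borel
set $A\subseteq\mathcal X_i$ and $u>0$, apply \eqref{eq:rho} to the minorant with $f_i=-u\one_A$
and all other components zero. This gives $u\rho_i(A)\le L(m+u\mu_i(A))$. Letting $u\to\infty$
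shows that $\rho_i\le L\mu_i$. With $\theta=1/(2L)$, the measures
\[
\mu_i'=\frac{\mu_i-\theta\rho_i}{1-\theta}
\]
are therefore probability measures, and $\mu_i'\le2\mu_i$. Write $m'$ and $\gamma'$ for the bound
and the gap under these marginals. For every minorant $f$, \eqref{eq:rho} gives
\begin{equation}\label{eq:peel}
m-\theta\rho(K)-(1-\theta)\sum_i\int f_i\,d\mu_i'
=\gamma(f)-\theta\int s_f\,d\rho\ \in\ \bigl[\tfrac12\gamma(f),\,\gamma(f)\bigr].
\end{equation}
Take the infimum over $f$ and apply Theorem~\ref{thm:kellerer} to both sets of marginals. The
result is
\[
m=\theta\rho(K)+(1-\theta)m' .
\]
So the left side of \eqref{eq:peel} equals $(1-\theta)\gamma'(f)$, and $\gamma(f)\le2\gamma'(f)$.
Together with $\mu_i'\le2\mu_i$, this shows that the new marginals again satisfy (d): if $N$ works
for $\mu_i$ and $\eps/2$, then $2N$ works for $\mu_i'$ and $\eps$.

Since $\theta$ depends only on $n$, the step can be repeated with the same $\theta$. We obtain
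probability measures $\rho^0,\rho^1,\dots$, marginals $\mu_i^{(j)}$ and bounds $m^{(j)}\in[0,1]$
such that, for every $j$,
\[
\mu_i=\sum_{k<j}\theta(1-\theta)^k\rho_i^k+(1-\theta)^j\mu_i^{(j)},\qquad
m=\sum_{k<j}\theta(1-\theta)^k\rho^k(K)+(1-\theta)^jm^{(j)} .
\]
Letting $j\to\infty$, we see that $\pi=\sum_{k\ge0}\theta(1-\theta)^k\rho^k$ belongs to $\Pi$ and
has $\pi(K)=m$.
\end{proof}

A coordinate with a discrete marginal is uniformly discrete, since finitely many atoms carry mass
$1-\eps$. So the bound on every closed event is achievable when all but one of the variables are
discrete. This contains the achievability statement in Theorem 15 of Zhang and Richardson (2024).

\subsection{Special case: two variables}

Let $n=2$. A Borel rectangle $A\times B\subseteq K$, where one side may be empty, gives the
minorant $(\one_A,\one_B-1)$. Its gap is
\[
\gamma(A,B)=m+1-\mu_1(A)-\mu_2(B).
\]
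Call $(A,B)$ \emph{tight} if this gap is $0$. Say that $A$ \emph{splits} a set $R$ if both
$R\cap A$ and $R\setminus A$ have positive $\mu_1$-measure.

We use the standard decomposition of a minorant into level sets. After moving a constant from one
component to the other, we may assume $\sup f_2=0$, and then $f_1\le1$. Put $A_u=\{f_1>u\}$ and
$B_u=\{f_2\ge-u\}$. Then $A_u\times B_u\subseteq K$, because $f_1+f_2>0$ there. Also
\[
\int f_1\,d\mu_1=\int_0^1\mu_1(A_u)\,du-\int_{-\infty}^0\mu_1(A_u^c)\,du,\qquad
\int f_2\,d\mu_2\le\int_0^1(\mu_2(B_u)-1)\,du .
\]
Therefore
\begin{equation}\label{eq:layer}
\gamma(f)\ge\int_0^1\gamma(A_u,B_u)\,du+\int_{-\infty}^0\mu_1(A_u^c)\,du .
\end{equation}
For an optimal $f$ this shows that tight pairs exist. That is the classical formula (Strassen 1965;
Kellerer 1984)
\begin{equation}\label{eq:strassen}
m=\max\{\mu_1(A)+\mu_2(B)-1:\ A\times B\subseteq K\}.
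\end{equation}
The maximizers in this formula also determine achievability.

\begin{theorem}\label{thm:two}
For $n=2$, any marginals and any closed $K$, the following are equivalent.
\begin{itemize}
\item[(a)] The bound $m$ is achievable.
\item[(b)] For every optimal minorant $f$, the random variable $f_1(X_1)$ is discrete.
\item[(c)] There is a countable Borel partition of $\mathcal X_1$ such that, for every tight pair
$(A,B)$, the set $A$ splits no cell.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (a)$\Rightarrow$(b).

\emph{(b) implies (c).} Since $L^1(\mu_1)$ is separable, there are tight pairs $(A_k,B_k)$,
$k\ge1$, such that the $\one_{A_k}$ are dense among the indicators of first sides of tight pairs.
The convex combination
\[
f=\sum_{k\ge1}2\cdot3^{-k}\,(\one_{A_k},\,\one_{B_k}-1)
\]
is an optimal minorant. The value $f_1(x)$ determines every $\one_{A_k}(x)$, because ternary
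expansions with digits $0$ and $2$ are unique. By (b), the level sets of $f_1$ of positive measure,
together with one null set, partition $\mathcal X_1$. No $A_k$ splits a cell. By density, neither
does the first side of any tight pair.

\emph{(c) implies (a).} By Theorem~\ref{thm:main} it suffices to show that coordinate $1$ is
uniformly discrete. Fix $\eps\in(0,1/2)$ and a cell $R$ with $\mu_1(R)>0$. We claim that there is
$\kappa>0$ such that
\begin{equation}\label{eq:kappa}
A\times B\subseteq K\ \text{ and }\ \eps\le\mu_1(A\mid R)\le1-\eps
\quad\Longrightarrow\quad\gamma(A,B)\ge\kappa .
\end{equation}
If not, take such rectangles with gaps tending to $0$, and apply Lemma~\ref{lem:box}(i). The weak
limits and the rectangle $Q_1\times Q_2\subseteq K$ satisfy
\[
m+1=\int\phi_1\,d\mu_1+\int\phi_2\,d\mu_2\le\mu_1(Q_1)+\mu_2(Q_2)\le m+1 .
\]
Hence $(Q_1,Q_2)$ is tight and $\phi_1=\one_{Q_1}$ almost everywhere. Weak convergence then gives
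$\eps\le\mu_1(Q_1\mid R)\le1-\eps$. So $Q_1$ splits $R$, contrary to (c). This proves the claim.

Let $f$ be any minorant, normalized as in \eqref{eq:layer}. Let $a\le b\le1$ be the $\eps$ and
$1-\eps$ quantiles of $f_1$ under $\mu_1(\cdot\mid R)$. For $u\in(a,b)$ we have
$\eps\le\mu_1(A_u\mid R)\le1-\eps$. By \eqref{eq:layer} and \eqref{eq:kappa},
\[
\gamma(f)\ge(b-a)\min\{\kappa,\ \eps\mu_1(R)\}.
\]
Thus $[a,b]$ is covered by a number of intervals of length $\gamma(f)$ that depends only on $R$ and
$\eps$. Moreover $\mu_1(a\le f_1\le b\mid R)\ge1-2\eps$. Apply this to finitely many cells of total
mass at least $1-\eps$. We obtain a number of intervals, independent of $f$, that contain
$f_1(X_1)$ with probability at least $1-3\eps$.
\end{proof}

In particular, the bound is achievable whenever \eqref{eq:strassen} has finitely many maximizers
up to null sets.

\subsection{Characterization of achievability of the Makarov bound}

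For real $X$ with law $\mu_1$, let $\mu_1^{\circ}$ be the non-atomic part of $\mu_1$. We need one
observation.
\begin{itemize}
\item[($*$)] Suppose $\mu_1^\circ(M)>0$. Then for any countable Borel partition of $\R$ there are
a cell $R$ and a point $x\in M$, not an atom of $\mu_1$, such that $R\cap(x-h,x)$ and
$R\cap(x,x+h)$ have positive measure for all $h>0$.
\end{itemize}
Indeed, choose $R$ such that the restriction $\sigma$ of $\mu_1^\circ$ to $R\cap M$ is nonzero.
All but countably many points of the support of $\sigma$ are limits of that support from both
sides, so $\sigma$-almost every $x$ will do.

\begin{theorem}\label{thm:makarov}
Let $X,Y$ have distribution functions $F,G$. Let $t=m(z)$ and
\[
M=\{x\in\R:\ F(x)+G(z-x)-1=t\}.
\]
The lower bound $t$ on $P(X+Y\le z)$ is achievable if and only if $\mu_1^\circ(M)=0$. In that case
$C_t$ achieves it.
\end{theorem}

\begin{proof}
For each $x\in M$ the pair $((-\infty,x],(-\infty,z-x])$ is tight. If $\mu_1^\circ(M)>0$, then
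($*$) shows that condition (c) of Theorem~\ref{thm:two} fails.

For the converse, define $X,Y$ by \eqref{eq:Ct}. On the event $\{V>t,\ X+Y\le z\}$,
\[
t\ge F(X)+G(z-X)-1\ge F(X)+G(Y)-1\ge V+(1+t-V)-1=t .
\]
So on this event $X\in M$ and $F(X)=V$. If $X$ is an atom and $F(X)=V$, then $V$ lies in a fixed
countable set, which has probability $0$. Hence $P(X+Y\le z)\le t+\mu_1^\circ(M)$.
\end{proof}

\begin{remark}
This confirms Theorem 17 of Zhang and Richardson (2024). It also gives their Theorem 19: if
$\mu_1^\circ(M)>0$, then $M$ contains a continuity point $x$ of $F$, and \eqref{eq:makarov} yields
$m(z-)\ge F(x-)+G(z-x)-1=t$. For the upper bound on $P(X+Y<z)$, apply the theorem to $-X$, $-Y$ and
$-z$.
\end{remark}

\subsection{Three regular summands rule out achievability}

From now on the variables are real. Write $\delta_hu(x)=u(x+h)-2u(x)+u(x-h)$.

\begin{theorem}\label{thm:three}
Let $n\ge3$ and let $X_1,X_2,X_3$ have densities $p_1,p_2,p_3$. The other marginals are arbitrary.
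\begin{itemize}
\item[(i)] Suppose that for $i=1,2,3$ there is $a_i\in[-\infty,\infty)$ such that $p_i$ is positive
and locally H\"older continuous on $(a_i,\infty)$ and vanishes elsewhere. Then the lower bound
$m(z)$ on $P(Z\le z)$ is not achievable at any $z$ with $m(z)>0$.
\item[(ii)] Suppose that $p_1,p_2,p_3$ are positive and continuous on $\R$, and that
$\int|\delta_hp_i|\,dx=O(h^{1+\alpha})$ as $h\downarrow0$ for some $\alpha>0$. Then, for every
closed set $E\subsetneq\R$, the lower bound on $P(Z\in E)$ is not achievable if it is positive.
\end{itemize}
\end{theorem}

Part (i) covers normal, Student, lognormal, gamma, Weibull and Pareto marginals in any combination.
Part (ii) covers positive $C^2$ densities with integrable second derivative, since then
$\int|\delta_hp|\le h^2\int|p''|$.

The proof shows that an optimal minorant is too smooth to be discrete unless it is constant. The
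first lemma is where three summands are needed.

\begin{lemma}\label{lem:shift}
Let $n\ge3$ and $K=\{x:\sum_i x_i\in E\}$ with $E$ closed. If $m$ is achievable, then every optimal
minorant satisfies, for all $h>0$,
\[
\E|\delta_hf_1(X_1)|\le-\sum_{i=1}^3\E\,\delta_hf_i(X_i).
\]
\end{lemma}

\begin{proof}
Let $(X_1,\dots,X_n)$ achieve $m$. By \eqref{eq:slack}, $\sum_i f_i(X_i)=\one_E(Z)$ almost surely.
Adding $h$ to one coordinate and subtracting it from another leaves $Z$ unchanged. Since $f$ is a
minorant, for $i\ne j$ we get
\[
f_i(X_i+h)+f_j(X_j-h)\le f_i(X_i)+f_j(X_j)\quad\text{a.s.}
\]
Add the same inequality with $i$ and $j$ exchanged. With $D_i=-\delta_hf_i(X_i)$, the result is
$D_i+D_j\ge0$. Now $D_2+D_3\ge0$ gives $D_1\le D_1+D_2+D_3$, and $(D_1+D_2)+(D_1+D_3)\ge0$ gives
$-D_1\le D_1+D_2+D_3$. Thus $|D_1|\le D_1+D_2+D_3$. Take expectations.
\end{proof}

The second lemma uses the classical dyadic argument for second differences (see Zygmund 1945).

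\begin{lemma}\label{lem:smooth}
Let $u$ be a bounded Borel function on $\R$, let $I$ be an open interval and let $\alpha>0$.
Suppose that $\int_J|\delta_hu|\,dx=O(h^{1+\alpha})$ for every compact $J\subset I$, and that $u$
takes values in a countable set almost everywhere on $I$. Then $u$ is almost everywhere constant
on $I$.
\end{lemma}

\begin{proof}
Let $q_h(x)=(u(x+h)-u(x))/h$. Then $q_{2h}(x)-q_h(x)=\delta_hu(x+h)/(2h)$, whose $L^1$ norm on
compact subsets of $I$ is $O(h^\alpha)$. So $q_{2^{-k}}$ converges in $L^1_{\rm loc}(I)$, and its
limit is the distributional derivative of $u$. Hence $u$ agrees almost everywhere on $I$ with a
locally absolutely continuous function $v$. The derivative of $v$ vanishes almost everywhere on
each level set of $v$, and countably many level sets cover almost all of $I$. Thus $v'=0$ almost
everywhere, and $v$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
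In both parts, suppose that $m>0$ is achieved by $(X_1,\dots,X_n)$, and let $f$ be an optimal
minorant. By Theorem~\ref{thm:main}, the first component of every optimal minorant has a discrete
distribution under $\mu_1$.

(i) We first make $f$ monotone. Choose $c_i\ge\sup f_i$ with $\sum_i c_i=1$, and put
\[
g_i(x)=\min\Bigl\{1,\ \inf_{y\ge x}\,(c_i-f_i(y))\Bigr\}.
\]
Each $g_i$ is nondecreasing with values in $[0,1]$. Suppose $\sum_i x_i>z$. Then
$\sum_i(c_i-f_i(y_i))\ge1$ whenever all $y_i\ge x_i$, and so $\sum_i g_i(x_i)\ge1$. It follows that
$(c_i-g_i)_i$ is a minorant. It dominates $f$, so it is optimal, and we may assume $f_i=c_i-g_i$.

By \eqref{eq:slack}, $\sum_i g_i(X_i)=0$ almost surely on the event $\{Z\le z\}$, which has
probability $m>0$. Hence there is a point $r\in\R^n$ with $\sum_i r_i\le z$, with $g_i(r_i)=0$ for
all $i$, and with $r_i>a_i$ for $i\le3$. Put $r_i'=z-\sum_{j\ne i}r_j$. Then
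\begin{equation}\label{eq:ends}
g_i=0\ \text{ on }(-\infty,r_i],\qquad g_i=1\ \text{ on }(r_i',\infty).
\end{equation}
Outside a countable set, $g_i$ is thus the distribution function of a probability measure $\xi_i$
on $[r_i,r_i']$. For $i\le3$, let $F_i$ be the distribution function of $X_i$. It is continuous, so
Fubini's theorem gives $\E g_i(X_i+h)=\int(1-F_i(y-h))\,\xi_i(dy)$ for all real $h$. Therefore
\[
\E\,\delta_hf_i(X_i)=\int\delta_hF_i(y)\,\xi_i(dy)
=\int\!\!\int_y^{y+h}\bigl(p_i(x)-p_i(x-h)\bigr)\,dx\,\xi_i(dy)=O(h^{1+\alpha})
\]
for some $\alpha>0$, because $[r_i,r_i']$ is a compact subset of $(a_i,\infty)$.

Lemma~\ref{lem:shift} now gives $\int|\delta_hf_1|\,p_1\,dx=O(h^{1+\alpha})$. The density $p_1$ is
bounded away from $0$ on compact subsets of $(a_1,\infty)$, and $f_1(X_1)$ is discrete. By
Lemma~\ref{lem:smooth}, $f_1$ is almost everywhere constant on $(a_1,\infty)$. This contradicts
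\eqref{eq:ends}, since $r_1>a_1$.

(ii) Here $\E\,\delta_hf_i(X_i)=\int f_i\,\delta_hp_i\,dx=O(h^{1+\alpha})$ for $i\le3$, because
$f_i$ is bounded. As in (i), Lemmas~\ref{lem:shift} and~\ref{lem:smooth} show that $f_1$ equals a
constant $c$ almost everywhere on $\R$. Given any $x_2,\dots,x_n$, the set of $x_1$ with
$\sum_i x_i\notin E$ is open and nonempty, so it contains a point where $f_1=c$. Hence
$c+\sum_{i\ge2}f_i(x_i)\le0$ everywhere. Integrating gives $m\le0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:three}
Under the hypotheses of Theorem~\ref{thm:three}(i), let $z_0=\inf\{z:m(z)>0\}$. The bound $m(z)$ is
achievable for every $z<z_0$ and for no $z>z_0$. For $z>z_0$, every joint law that minimizes
$P(Z<z)$ has $P(Z=z)>0$.
\end{corollary}

\begin{proof}
If $z<z'<z_0$, a minimizer of $P(Z<z')$ has $P(Z\le z)\le P(Z<z')\le m(z')=0$. If $z>z_0$, then
$m(z)>0$ and Theorem~\ref{thm:three} applies. A minimizer of $P(Z<z)$ then has
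$P(Z<z)\le m(z)<P(Z\le z)$.
\end{proof}

An atom at the threshold is a familiar feature of the extremal joint laws known for monotone
densities (Blanchet et al.\ 2020, Section 5). The corollary shows that regularity alone forces it.
At the single point $z_0$ we have no explicit test, although Theorem~\ref{thm:main} still applies.

Some regularity is needed in Theorem~\ref{thm:three}, as the next example shows.

\begin{exmp}
Let $X_1,X_2,X_3$ each have density $3/4$ on $(-1,0]$ and $e^{-x/2}/8$ on $(0,\infty)$. Since
$P(X_i>0)=1/4$, we have $P(Z\le0)\ge1/4$. This value is achieved as follows. With probability
$1/4$, let all three variables equal one uniform variable on $(-1,-2/3)$. Otherwise draw $V$
uniform on $(0,1)$, give a uniformly chosen coordinate the value $-2\log(1-V)$, and give the other
two the value $-2V/3$. The marginals are as required, and in the second case $Z\ge2V-4V/3>0$.
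\end{exmp}

\subsection{Examples revisited}\label{sec:examples}

In Example~\ref{ex:cantor} we have $M\cap[0,1]=\Lambda$, so $\mu_1^\circ(M)>0$. By
Theorem~\ref{thm:makarov} the bound is not achievable, although (ZR) fails. This is a
counterexample to the ``only if'' part of Theorem 21 of Zhang and Richardson (2024). Their proof
infers that a subset of a segment with positive length contains a segment, and $\Lambda$ does not
have this property. The ``if'' part is correct.

Now consider Example~\ref{ex:normal}. For $z>0$ we have $m(z)>0$, since otherwise a minimizer of
$P(Z<z)$ would have $Z\ge z$ almost surely, whereas $\E Z=0$. So the bound is not achievable, by
Theorem~\ref{thm:three}. Compare two standard normal summands. There $M=\{z/2\}$ for $z>0$,
$M=\emptyset$ for $z<0$, and $M=\R$ for $z=0$, so the bound is achievable exactly when $z\neq0$.

The case $z=0$ of Example~\ref{ex:normal} shows that condition (b) of Theorem~\ref{thm:two} does not
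suffice for three variables. Let $f$ be a minorant. For $\eps>0$ we have
$f_1(W_1+\eps)+f_2(W_2)+f_3(W_3)\le0$. Since $f_1(W_1+\eps)\to f_1(W_1)$ in $L^1$ as
$\eps\downarrow0$, it follows that $\sum_i f_i(W_i)\le0$ almost surely. Theorem~\ref{thm:kellerer}
gives $m(0)=0$, and this is not achievable because $\E Z=0$. If $f$ is optimal, then
$\sum_i f_i(W_i)=0$ almost surely, so
\[
f_1(x)+f_2(y)+f_3(-x-y)=0\quad\text{for almost every }(x,y).
\]
For fixed $h$, replacing $(x,y)$ by $(x+h,y-h)$ shows that $f_1(\cdot+h)-f_1$ is almost everywhere
constant. The constant is $0$ because $f_1$ is bounded. Hence $f_1$ is almost everywhere constant,
and by symmetry so are $f_2$ and $f_3$. Every optimal minorant is thus discrete, and yet the bound
is not achievable. This is why Theorem~\ref{thm:main} must involve minorants with positive gap.

\section{Sharp bounds on the difference}\label{sec:diff}

Let $\Delta=X-Y$. Theorem~\ref{thm:makarov}, applied to $X$ and $-Y$, settles achievability of the
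lower bound on $P(\Delta\le z)$. Theorem~\ref{thm:two} also covers two-sided events.

\begin{theorem}\label{thm:interval}
For real $a\le b$, the best possible lower bound on $P(a\le\Delta\le b)$ is
\[
m=\max\Bigl\{0,\ \sup_{p\le q\le p+b-a}\bigl[P(p\le X\le q)+P(q-b\le Y\le p-a)-1\bigr]\Bigr\}.
\]
Suppose $m>0$, and let $M$ be the set of all endpoints $p,q$ of maximizing pairs. Then $m$ is
achievable if and only if $\mu_1^\circ(M)=0$.
\end{theorem}

\begin{proof}
Let $K=\{(x,y):a\le x-y\le b\}$. A nonempty rectangle $A\times B\subseteq K$ is contained in
$[p,q]\times[q-b,p-a]\subseteq K$, where $p=\inf A$ and $q=\sup A$. The formula for $m$ is therefore
an instance of \eqref{eq:strassen}. If $m>0$, the first sides of tight pairs are, up to null sets,
exactly the maximizing intervals $[p,q]$. These intervals have mass at least $m$ and length at most
$b-a$, so their endpoints are bounded. The objective is upper semicontinuous. Hence $M$ is compact.

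If $\mu_1^\circ(M)=0$, partition $\R$ into the components of $\R\setminus M$, the individual atoms
in $M$, and the remaining null set. No maximizing interval splits a cell, so $m$ is achievable by
Theorem~\ref{thm:two}.

If $\mu_1^\circ(M)>0$, take any countable Borel partition, and choose $R$ and $x$ as in ($*$). The
point $x$ is an endpoint of a maximizing interval. That interval is nondegenerate, because it has
positive mass and $x$ is not an atom. It therefore splits $R$, and $m$ is not achievable.
\end{proof}

\section{A causal perspective}\label{sec:causal}

A randomized experiment identifies the marginal law of each potential outcome and places no
restriction on their dependence. Since $\Pi$ is convex, the identified set for the probability of a
closed event $K$ is an interval with lower endpoint $m$. Theorem~\ref{thm:main} characterizes when
the interval contains this endpoint, for any number of arms and for vector-valued outcomes.

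With two arms, Theorem~\ref{thm:interval} gives the worst-case coverage of a prediction interval
for the individual effect $Y_1-Y_0$. Suppose both outcomes are standard normal, with distribution
function $\Phi$, and the interval is $[-b,b]$ with $b>0$. The objective is
\[
[\Phi(q)-\Phi(q-b)]+[\Phi(p+b)-\Phi(p)]-1 ,
\]
and its unique maximizer is $(p,q)=(-b/2,b/2)$. So whenever $4\Phi(b/2)-3$ is positive, it is the
worst-case coverage, and some joint law of $(Y_0,Y_1)$ attains it.

A contrast of three or more potential outcomes, such as the interaction
$Y_{11}-Y_{10}-Y_{01}+Y_{00}$ in a factorial experiment, is a sum of rescaled outcomes. If the
outcomes have nondegenerate normal, logistic or Student marginals, Theorem~\ref{thm:three}(ii)
applies. For every closed prediction set other than $\R$, a positive worst-case coverage is then
strictly exceeded under every compatible joint law. The identified set is open at its lower end.

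\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Blanchet, J., H. Lam, Y. Liu and R. Wang (2020). Convolution bounds on quantile aggregation.
arXiv:2007.09320.
\item C\^ot\'e, B. and R. Wang (2026). The upper copula capacity. arXiv:2611.25237.
\item Dole\v zal, M. and J. Hladk\'y (2019). Matching polytons. \emph{Electron. J. Combin.} 26.
arXiv:1606.06958.
\item Embrechts, P. and G. Puccetti (2006). Bounds for functions of dependent risks.
\emph{Finance Stoch.} 10, 341--352.
\item Fan, Y. and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their
statistical inference. \emph{Econometric Theory} 26, 931--951.
\item Frank, M. J., R. B. Nelsen and B. Schweizer (1987). Best-possible bounds for the distribution
of a sum---a problem of Kolmogorov. \emph{Probab. Theory Related Fields} 74, 199--211.
\item Jaffe, A. Q. and D. Raban (2025). Coupling theory, optimal transport, and Strassen's theorem
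for eventual domination. arXiv:2509.21616.
\item Kellerer, H. G. (1984). Duality theorems for marginal problems.
\emph{Z. Wahrsch. Verw. Gebiete} 67, 399--432.
\item Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random
variables when the marginal distributions are fixed. \emph{Theory Probab. Appl.} 26, 803--806.
\item Puccetti, G. and L. R\"uschendorf (2013). Sharp bounds for sums of dependent risks.
\emph{J. Appl. Probab.} 50, 42--53.
\item R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Adv. Appl. Probab.} 14,
623--632.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Strassen, V. (1965). The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.} 36, 423--439.
\item Wang, R., L. Peng and J. Yang (2013). Bounds for the sum of dependent risks and worst
Value-at-Risk with monotone marginal densities. \emph{Finance Stoch.} 17, 395--417.
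\item Zhang, Z. and T. S. Richardson (2024). Bounds on the distribution of a sum of two random
variables: Revisiting a problem of Kolmogorov with application to individual treatment effects.
arXiv:2405.08806.
\item Zygmund, A. (1945). Smooth functions. \emph{Duke Math. J.} 12, 47--76.
\end{list}

\appendix
\section{Table relating the results to prior work}\label{app:table}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Achievability of the lower bound & Zhang and Richardson (2024) & This paper\\
\midrule
$n=2$, event $\{X+Y\le z\}$ & criterion (ZR); see Example~\ref{ex:cantor}
  & exact criterion, Theorem~\ref{thm:makarov}\\
$n=2$, event $\{a\le X-Y\le b\}$ & not treated & exact if $m>0$, Theorem~\ref{thm:interval}\\
$n=2$, any closed event & not treated & exact criterion, Theorem~\ref{thm:two}\\
any $n$, any closed event & not treated & exact criterion, Theorem~\ref{thm:main}\\
$n\ge3$, three regular summands & not treated & never if $m>0$, Theorem~\ref{thm:three}\\
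\bottomrule
\end{tabular}
\end{center}

\end{document}
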